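# Debiasing Social Wisdom Before Equilibrium

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once Friedkin–Johnsen opinions have converged, a small weighted poll recovers the average innate opinion of a crowd. We ask what happens when the poll is taken after only $t$ rounds, on a known undirected network with known conformity parameters $\alpha_i\ge\alpha>0$ and known $t$. After any even number of rounds, the expressed opinions determine the innate ones. After an odd number, even their average can be lost, and this is possible exactly when $\alpha\le 2(1-\alpha)^{t+1}$.

When everybody has the same parameter $\alpha$, we find a sharp threshold for the cost of polling at fixed $\alpha$ and $t$. Above it, $O(\epsilon^{-2})$ samples give error $\epsilon$. Below it, odd rounds require $\Omega(n)$ samples in the worst case, even for a small constant error. Even rounds require $\Theta(\min\{n,d^{\gamma}/\epsilon^2\})$ samples on the worst $n$-node network of average degree at most $d$, for large $d\le n$ and small $\epsilon$. The exponent $\gamma(\alpha,t)\in(0,1)$ is given explicitly by the complex zeros of a polynomial of degree $t$.

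**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Wisdom of crowds, Transient opinion dynamics, Sample complexity

## 1. INTRODUCTION

People who hear each other's answers revise their own, and the revisions can spoil a collective estimate [11]. Das, Gollapudi, Panigrahy and Salek [2] proposed to undo this effect. In the model of Friedkin and Johnsen [5], they write the average innate opinion as a signed combination of the expressed opinions at equilibrium, and they estimate this combination by sampling.

A pollster may not be able to wait for equilibrium. The surveys in [2], for example, end after three rounds. This raises a question: *can a crowd be debiased in the middle of its conversation, and at what cost?*

One might expect the intermediate rounds to be harmless. Before the first round a uniform sample works, and at equilibrium a weighted sample works. If the conformity parameters are bounded away from zero, neither sample grows with the network. We show that the rounds in between can be much harder than both. The average innate opinion can vanish from the crowd's answers at round three, although it is always recoverable at rounds two and four. Even when it is recoverable, the required sample can grow as a fractional power of the population.

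### Contributions of this study

Throughout, the network is undirected, and the pollster knows the network, the parameters $\alpha_i\ge\alpha>0$ and the round number $t\ge1$.

- We show that innate opinions are determined by the expressed opinions at every even round. At an odd round, this holds for all networks and all parameters $\alpha_i\ge\alpha$ if and only if $\alpha>2(1-\alpha)^{t+1}$ (Section 3).

- At even rounds, we estimate the average innate opinion with a sample that is sublinear in the average degree. The bound is uniform in $t$ and allows unequal $\alpha_i$ (Section 4.1).

- When all $\alpha_i$ equal $\alpha$, we prove the worst-case bounds in the table below (Sections 4.2 and 5). Constants depend on $\alpha$ and $t$. The lower bounds assume that $\epsilon$ is small and that $n$ and the bound $d\le n$ on the average degree are large.

| Round | Condition | Samples for error $\epsilon$ |
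|---|---|---|
| odd | $\alpha>2(1-\alpha)^{t+1}$ | $O(\epsilon^{-2})$ |
| odd | $\alpha<2(1-\alpha)^{t+1}$ | $\Omega(n)$ |
| even | $\alpha>2\cos\frac{\pi}{2t+1}\,(1-\alpha)^{t+1}$ | $O(\epsilon^{-2})$ |
| even | $\alpha<2\cos\frac{\pi}{2t+1}\,(1-\alpha)^{t+1}$ | $\Theta(\min\{n,\,d^{\gamma(\alpha,t)}\epsilon^{-2}\})$ |

The exponent $\gamma$ is defined in Equation 6. The lower bounds hold for adaptive, possibly biased algorithms that receive exact answers.

## 2. RELATED WORK

The closest work is [2], and our estimator is its importance sampler with different weights. The weights in [2] are derived from the equilibrium equations. Neumann, Dong and Peng [12] estimate innate opinions and several global measures in sublinear time, also from equilibrium opinions. Sublinear solvers for diagonally dominant systems [1, 3, 8] apply to the equilibrium equations, but the matrix we must invert is in general not diagonally dominant. Work on network identification [13] uses initial opinions or whole trajectories to learn the network. We know the network and see part of a single snapshot. We are not aware of earlier sample bounds for this problem before equilibrium.

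Our upper bound uses the reduction of $L^q$ inequalities for symmetric Markov operators to inequalities on two points. This method underlies the theorem of Liskevich and Perelmuter [10], and it is developed by Haase [6] and by Haase, Kunstmann and Vogt [7]. Lemma 9(a) is an instance of it. To match our lower bound we need an estimate at the critical exponent, which we obtain by truncation in Lemma 9(b).

The ellipses in Section 4.2 are familiar as $\ell^q$ spectra of random walks on regular trees [4]. Our hard networks imitate the radial eigenfunctions of those walks. Lemma 4 uses the classical root-crossing argument for delay equations, as in Levin and May [9].

## 3. OPINION MODEL

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes with degrees $d_i\ge1$. Its random walk matrix $P$ has $P_{ij}=1/d_i$ for $\{i,j\}\in E$. Node $i$ has an innate opinion $s_i\in[-1,1]$ and a parameter $\alpha_i\in[\alpha,1]$, where $0<\alpha<1$. Put
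$$\beta=1-\alpha,\qquad A=\mathrm{Diag}(\alpha_i),\qquad B=I-A,\qquad M=BP.$$
As in [2], the expressed opinions satisfy
$$Y(0)=s,\qquad Y(t+1)=As+MY(t).$$
Thus $Y(t)=W_ts$ for the stochastic matrix $W_t=\sum_{k<t}M^kA+M^t$. Since $Y(k+1)-Y(k)=-M^kB(I-P)s$, we also have
$$W_t=I-\sum_{k<t}M^kB(I-P).\tag{1}$$

Let $\mu_i=d_i/(2|E|)$ and $\|f\|_q=(\sum_i\mu_i|f_i|^q)^{1/q}$. We use the same notation for operator norms. The matrix $P$ is self-adjoint on $L^2(\mu)$, and $\|P\|_q\le1$ for $1\le q\le\infty$.

We begin by inverting the dynamics at even rounds.

**Theorem 1** *If $t$ is even, then $W_t$ is invertible and $\|W_t^{-1}\|_2\le2/\alpha$.*

Proof. Put
$$\tilde M=B^{1/2}PB^{1/2},\qquad Q=\sum_{k<t}\tilde M^k,\qquad N=B^{1/2}(I-P).$$
Equation 1 reads $W_t=I-B^{1/2}QN$. The operator $\tilde M$ is self-adjoint with spectrum in $[-\beta,\beta]$, so $Q$ is positive definite. From $(I-\tilde M)Q=I-\tilde M^t$ and $NB^{1/2}=B-\tilde M$ we get
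$$S:=Q^{-1}-NB^{1/2}=A+\tilde M^tQ^{-1}.$$
The last term is positive semidefinite because $t$ is even. Hence $S\succeq\alpha I$. Now
$$W_t\,(I+B^{1/2}S^{-1}N)=I+B^{1/2}Q\,(Q^{-1}-S-NB^{1/2})\,S^{-1}N=I.$$
Therefore $\|W_t^{-1}\|_2\le1+2\beta/\alpha\le2/\alpha$. ∎

The next two lemmas settle invertibility at odd rounds.

**Lemma 2** *For any $t$ with $\alpha>2\beta^{t+1}$, the matrix $W_t$ is invertible and $\|W_t^{-1}\|_\infty\le2/(\alpha-2\beta^{t+1})$.*

Proof. Equation 1 gives $(I-M)W_t=A+M^tB(I-P)$. Hence $2\|W_ts\|_\infty\ge(\alpha-2\beta^{t+1})\|s\|_\infty$. ∎

**Lemma 3** *If $t$ is odd and $\alpha\le2\beta^{t+1}$, then there are a network, parameters $\alpha_i\ge\alpha$, and innate opinions with nonzero average such that $Y(t)=0$.*

Proof. Take a complete bipartite graph with parameter $a=\alpha$ on the first side and $b\in[\alpha,1]$ on the second. On vectors that are constant on each side, $W_t$ acts as a $2\times2$ stochastic matrix. Its diagonal entries are $a\Sigma$ and $b\Sigma$, where
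$$\Sigma=\sum_{j=0}^{(t-1)/2}\big((1-a)(1-b)\big)^j.$$
At $b=\alpha$ we have $(a+b)\Sigma=2(1-\beta^{t+1})/(2-\alpha)\le1$. At $b=1$ we have $(a+b)\Sigma>1$. So some $b$ gives $(a+b)\Sigma=1$, and then both rows equal $(a\Sigma,b\Sigma)$.

The innate opinions $(b,-a)$ now give $Y(t)=0$. Their average is nonzero if we choose sides of equal size when $a\ne b$, and of unequal size when $a=b$. ∎

For example, take $K_{5,5}$ with $a=(5-\sqrt{17})/4$ and $b=1/2$. The average innate opinion is about $0.14$, yet everybody answers exactly $0$ after three rounds.

We call a crowd *homogeneous* if $\alpha_i=\alpha$ for all $i$. Then $W_t=p_t(P)$, where
$$p_t(x)=\alpha\sum_{k<t}(\beta x)^k+(\beta x)^t.$$
Define
$$\tau=\frac{\alpha}{\beta^{t+1}},\qquad \tau_t=\begin{cases}2&t\text{ odd},\\ 2\cos\frac{\pi}{2t+1}&t\text{ even}.\end{cases}$$

**Lemma 4** *The zeros of $p_t$ are simple. If $\tau>\tau_t$, they all lie outside the closed unit disc. If $\tau<\tau_t$, at least one lies in the open unit disc, and for odd $t$ one lies in $(-1,0)$. For even $t$, none is real.*

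Proof. We have $(1-\beta x)p_t(x)=\alpha+\beta^{t+1}x^t(1-x)$. So the zeros of $p_t$, together with $1/\beta$, are the roots of
$$x^t(x-1)=\tau.\tag{2}$$
The derivative of the left side can vanish only at $0$ and $t/(t+1)$, where that side is nonpositive. Thus all roots are simple, for every $\tau>0$. If $\tau>2$, no root lies in the closed unit disc. If $t$ is odd, the left side runs from $0$ to $2$ as $x$ runs from $0$ to $-1$. This settles odd $t$.

Let $t$ be even. Equation 2 has exactly one real root, which must be $1/\beta$. Now regard $\tau$ as a free parameter. A root $e^{\mathrm i\phi}$ with $0<\phi\le\pi$ occurs exactly when $\phi=(4k-1)\pi/(2t+1)$ for an integer $k$ and $\tau=2\sin(\phi/2)$. The largest such $\tau$ comes from $k=t/2$ and equals $\tau_t$. By continuity, no root lies in the closed disc for $\tau>\tau_t$.

Along any root,
$$\frac{d\log x}{d\log\tau}=\Big(t+\frac{x}{x-1}\Big)^{-1}.$$
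This has positive real part on the unit circle, where $\mathrm{Re}\frac{x}{x-1}=\frac12$. So roots cross the circle only outward as $\tau$ increases. The root that is on the circle at $\tau_t$ is therefore inside it for every $\tau<\tau_t$. ∎

The eigenvalues of $P$ are real, so a nonreal zero of $p_t$ never makes $W_t$ singular. Nevertheless, these zeros will determine the cost of sampling.

## 4. ESTIMATING THE AVERAGE INNATE OPINION

We wish to estimate $\bar s=\frac1n\sum_is_i$. An algorithm knows $G$, $A$ and $t$, and it may read values $Y_i(t)$ adaptively and at random. It has *error $\epsilon$* if, for every $s\in[-1,1]^n$, its output is within $\epsilon$ of $\bar s$ with probability at least $2/3$. We count only the values read.

### 4.1 Sampling Algorithm

When $W_t$ is invertible, put $c=\frac1n(W_t^{-1})^{\mathsf T}\mathbf 1$, so that $\bar s=\sum_ic_iY_i(t)$. Let
$$l_t=\sum_i|c_i|=\max_{z\in[-1,1]^n}\frac1n\sum_i(W_t^{-1}z)_i.\tag{3}$$

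---
**Algorithm 1** TRANSIENTSAMPLING

1. Draw $i_1,\dots,i_r$ independently, choosing node $i$ with probability $|c_i|/l_t$.
2. Output $\frac{l_t}{r}\sum_{k=1}^r\mathrm{sgn}(c_{i_k})\,Y_{i_k}(t)$.
---

The output is an average of independent variables in $[-l_t,l_t]$ with mean $\bar s$. As in [2], Hoeffding's inequality gives the following.

**Fact 5** *With $r\ge2l_t^2\epsilon^{-2}\ln(2/\delta)$ samples, the output is within $\epsilon$ of $\bar s$ with probability at least $1-\delta$.*

It remains to bound $l_t$. Theorem 1 weights people by degree, whereas $\bar s$ weights them equally. We measure the mismatch by
$$\rho=\Big(\frac1n\sum_id_i\Big)\Big(\frac1n\sum_i\frac1{d_i}\Big)=\sum_i\frac1{n^2\mu_i}.$$
This is $1$ for regular graphs, and it never exceeds the average degree.

**Lemma 6** *For $f\in\mathbb C^n$ and $R\ge0$,*
$$\frac1n\sum_i|f_i|\le R+\Big(\rho\sum_{|f_i|\ge R}\mu_i|f_i|^2\Big)^{1/2}.\tag{4}$$
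*Consequently $\frac1n\sum_i|f_i|\le2\rho^{1/q}\|f\|_q$ for $2\le q<\infty$.*

Proof. Apply Cauchy–Schwarz to the terms with $|f_i|\ge R$. For the second claim, bound the sum on the right of (4) by $R^{2-q}\|f\|_q^q$ and take $R=\rho^{1/q}\|f\|_q$. ∎

**Theorem 7** *Let the parameters $\alpha_i\in[\alpha,1]$ be arbitrary. If $\alpha>2\beta^{t+1}$, then $O((\alpha-2\beta^{t+1})^{-2}\epsilon^{-2})$ samples give error $\epsilon$. If $t$ is even, then*
$$O\big(\min\{\alpha^{-2}\rho,\ \alpha^{-6}\rho^{1-\alpha^4/64}\}\,\epsilon^{-2}\big)$$
*samples give error $\epsilon$. The implied constants are absolute.*

Proof. The first claim follows from Lemma 2, Equation 3 and Fact 5. For even $t$, Theorem 1 and (4) with $R=0$ give $l_t\le2\sqrt\rho/\alpha$.

For the remaining bound we use a standard interpolation argument. Put $K=2/\alpha$. By Equation 1, $W_t$ has norm at most $K$ on every $L^q(\mu)$. By duality, so does its $L^2(\mu)$ adjoint $W_t^*$. The operator $Z=I-W_t^*W_t/K^2$ therefore has $\|Z\|_\infty\le2$, and Theorem 1 gives $\|Z\|_2\le1-K^{-4}$.

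Take $\eta=K^{-4}/4=\alpha^4/64$ and $q=2/(1-\eta)$. The Riesz–Thorin theorem gives
$$\|Z\|_q\le(1-K^{-4})^{1-\eta}2^\eta\le1-K^{-4}+2\eta=1-K^{-4}/2.$$
Hence $W_t^{-1}=K^{-2}(I-Z)^{-1}W_t^*$ has $\|W_t^{-1}\|_q\le2K^3$. Lemma 6 now gives $l_t\le4K^3\rho^{(1-\eta)/2}$. ∎

### 4.2 The Exact Exponent

For homogeneous crowds we can find the best exponent of $\rho$. Given a nonreal $\lambda$ and $u>0$, there is a unique $\sigma>0$ such that
$$\lambda\cosh u=\cosh(\sigma u+\mathrm i\phi)\quad\text{for some real }\phi.\tag{5}$$
It is
$$\sigma_\lambda(u)=\frac1u\,\mathrm{arcosh}\,\frac{|\lambda\cosh u-1|+|\lambda\cosh u+1|}{2}.$$
Suppose $|\lambda|<1$. Then $\sigma_\lambda(u)$ tends to infinity as $u\to0$, tends to $1$ as $u\to\infty$, and is less than $1$ for large $u$. So it attains a minimum $\sigma(\lambda)\in(0,1)$. For even $t$ with $\tau<\tau_t$, define
$$\gamma=\gamma(\alpha,t)=\max\{\,1-\sigma(\lambda):\ p_t(\lambda)=0,\ |\lambda|<1\,\}.\tag{6}$$
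By Lemma 4, this is well defined and lies in $(0,1)$.

For $0\le\sigma<1$, let $K_\sigma$ be the convex hull of the compact set
$$\Omega_\sigma=\Big\{\frac{\cosh(\sigma u+\mathrm i\phi)}{\cosh u}:\ u\ge0,\ \phi\in\mathbb R\Big\}.$$
In particular, $K_0=[-1,1]$.

**Lemma 8** *The sets $K_\sigma$ increase with $\sigma$. Let $\lambda$ be nonreal with $|\lambda|<1$. Then $\lambda\notin K_\sigma$ for $\sigma<\sigma(\lambda)$. Moreover, there is a real-linear map $\ell:\mathbb C\to\mathbb R$ with $\ell(\lambda)=1$, $|\ell(1)|<1$, and $\ell\le1$ on $K_{\sigma(\lambda)}$.*

Proof. Maximizing over $\phi$ shows that the support function of $K_\sigma$ is
$$h_\sigma(\psi)=\max_{\zeta\in\Omega_\sigma}\mathrm{Re}(e^{-\mathrm i\psi}\zeta)=\max_{u\ge0}\frac{\sqrt{\cos^2\psi+\sinh^2\sigma u}}{\cosh u}.$$
It is nondecreasing in $\sigma$, which proves the first claim. It is also jointly continuous for $\sigma<1$.

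Let $0<\sigma<1$. As a function of $v=\sinh^2u$, the quantity $\sinh^2\sigma u$ has derivative $\sigma\sinh(2\sigma u)/\sinh(2u)$. This derivative strictly decreases, because $x\coth x$ strictly increases. So the nonpositive function
$$\cos^2\psi+\sinh^2\sigma u-h_\sigma(\psi)^2(1+v)$$
is strictly concave in $v$ and vanishes at only one point. Thus the maximizing $u$ is unique. Since $h_\sigma(\psi)>0$, the maximizing $\phi$ is also unique modulo $2\pi$. Every nonzero linear functional therefore has a unique maximizer on $K_\sigma$, and that maximizer belongs to $\Omega_\sigma$. In particular, $\partial K_\sigma\subseteq\Omega_\sigma$.

Consider the continuous function
$$D(\sigma)=\max_\psi\big(\mathrm{Re}(e^{-\mathrm i\psi}\lambda)-h_\sigma(\psi)\big).$$
It is positive exactly when $\lambda\notin K_\sigma$, and zero exactly when $\lambda\in\partial K_\sigma$. We have $D(0)>0$. For $0<\sigma<\sigma(\lambda)$ we have $\lambda\notin\Omega_\sigma$, so $D(\sigma)\ne0$. Hence $D>0$ on $[0,\sigma(\lambda))$.

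Since $\lambda\in\Omega_{\sigma(\lambda)}$, continuity gives $D(\sigma(\lambda))=0$. Take a supporting functional at $\lambda$ and normalize it by $\ell(\lambda)=1$. Its maximizer is unique, so $\ell(\pm1)<1$. ∎

**Lemma 9** *Let $\lambda$ be nonreal, let $\|z\|_\infty\le1$, and put $f=(P-\lambda I)^{-1}z$.*

*(a) If $2\le q<\infty$ and $\lambda\notin K_{1-2/q}$, then $\|f\|_q\le1/\mathrm{dist}(\lambda,K_{1-2/q})$.*

*(b) If $|\lambda|<1$, then $\frac1n\sum_i|f_i|\le C\rho^{(1-\sigma(\lambda))/2}$, where $C$ depends only on $\lambda$.*

Proof. Let $\Phi$ be a function with $\Phi(0)=0$ that is positive on $(0,\infty)$. Write $\Phi_i=\Phi(|f_i|)$ and $g_i=\Phi_i/f_i$, with $g_i=0$ if $f_i=0$. Summing by edges gives
$$\sum_i\mu_ig_iz_i=\frac1{2|E|}\sum_{\{i,j\}\in E}(\Phi_i+\Phi_j)(\zeta_{ij}-\lambda),\qquad \zeta_{ij}=\frac{g_if_j+g_jf_i}{\Phi_i+\Phi_j}.\tag{7}$$
Here $\zeta_{ij}=0$ if $f_if_j=0$.

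Suppose that $|f_i|\ge|f_j|>0$ and $\Phi_i/\Phi_j=|f_i/f_j|^{q'}$ for some $q'\ge2$. Write this ratio as $e^{2u}$, so that $f_j/f_i=e^{-2u/q'+\mathrm i\phi}$. Then
$$\zeta_{ij}=\frac{\cosh((1-2/q')u+\mathrm i\phi)}{\cosh u}\in\Omega_{1-2/q'},\qquad|\zeta_{ij}|\le2|f_j/f_i|.\tag{8}$$

(a) Take $\Phi(x)=x^q$. By (8) and convexity, the right side of (7) equals $\|f\|_q^q(\zeta-\lambda)$ for some $\zeta\in K_{1-2/q}$. The left side has modulus at most $\|f\|_q^{q-1}$. The claim follows.

(b) Let $q=2/(1-\sigma(\lambda))>2$ and $R=\rho^{1/q}$. Take
$$\Phi(x)=x^2\min(x,R)^{q-2}.$$
On each edge with $f_if_j\ne0$, (8) holds with some $q'\in[2,q]$. So $\ell(\zeta_{ij})\le1$ on every edge, for the functional $\ell$ of Lemma 8.

Put $\kappa=\max(1,4\|\ell\|)$ and $X=\{i:|f_i|\ge\kappa R\}$. Consider an edge meeting $X$, with $|f_i|\ge|f_j|$.

- If $|f_j|\ge R$, we may take $q'=2$. Then $\zeta_{ij}\in[-1,1]$, so $\ell(\zeta_{ij})\le|\ell(1)|$.
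- If $|f_j|<R$, then $|\zeta_{ij}|\le2/\kappa$, so $\ell(\zeta_{ij})\le1/2$.

On all these edges, $1-\ell(\zeta_{ij})\ge c_0:=\min(\frac12,1-|\ell(1)|)>0$. Applying $-\ell$ to (7) gives
$$c_0R^{q-2}\sum_{i\in X}\mu_i|f_i|^2\le\|\ell\|\sum_i\mu_i|f_i|^{q-1}.$$
The right side is bounded in terms of $\lambda$ alone, by Lemma 8 and part (a) with the exponent $\max(2,q-1)<q$. Now apply (4) at level $\kappa R$ to get
$$\frac1n\sum_i|f_i|\le\kappa R+O\big((\rho R^{2-q})^{1/2}\big)=O(R).\qquad∎$$

From here on, constants may depend on $\alpha$ and $t$, but on nothing else.

**Theorem 10** *Let the crowd be homogeneous. If $\tau>\tau_t$, Algorithm 1 has error $\epsilon$ with $O(\epsilon^{-2})$ samples. If $t$ is even and $\tau<\tau_t$, it has error $\epsilon$ with $O(\rho^\gamma\epsilon^{-2})$ samples.*

Proof. In both cases $p_t$ has simple zeros, none of them in $[-1,1]$. Hence
$$W_t^{-1}=\sum_{p_t(\lambda)=0}\frac{(P-\lambda I)^{-1}}{p_t'(\lambda)}.$$
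We bound the contribution of each zero to Equation 3.

If $|\lambda|>1$, then $\|(P-\lambda I)^{-1}\|_\infty\le1/(|\lambda|-1)$. With Lemma 4 and Fact 5, this proves the first claim.

For the second claim, a zero with $|\lambda|<1$ contributes $O(\rho^{\gamma/2})$ by Lemma 9(b). A zero with $|\lambda|=1$ is nonreal. It lies outside $K_{1-\gamma}$, because $\Omega_{1-\gamma}$ is contained in the closed unit disc and meets the circle only at $\pm1$. It therefore contributes $O(\rho^{\gamma/2})$, by Lemmas 6 and 9(a) with $q=2/\gamma$. So $l_t=O(\rho^{\gamma/2})$, and Fact 5 applies. ∎

## 5. LOWER BOUNDS

All crowds in this section are homogeneous.

### 5.1 Odd Rounds

At an odd round below the threshold, all evidence of the average can be concentrated in two people.

**Theorem 11** *Let $t$ be odd and $\tau<2$. There is $\epsilon_0>0$ such that, for every large $n$, some connected $n$-node network with $\rho=O(1)$ requires $\Omega(n)$ samples for error $\epsilon_0$.*

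Proof. Let $\lambda\in(-1,0)$ be a zero of $p_t$. Join an independent set $U$ of size $a=\lfloor|\lambda|(n-1)\rfloor$ completely to a clique $U'$ of size $b=n-a$. All degrees are $\Theta(n)$, so $\rho=O(1)$.

Put $\lambda_n=-a/(n-1)$ and $f=\mathbf 1_U+\lambda_n\mathbf 1_{U'}$. Then $Pf=\lambda_nf$ and $p_t(\lambda_n)=O(1/n)$. The average of $f$ is $a(a-1)/(n(n-1))$, which tends to $\lambda^2$.

Zero-sum vectors supported on $U$ have eigenvalue $0$, and those supported on $U'$ have eigenvalue $-1/(n-1)$. For $v\in U$ and $v'\in U'$, define
$$\xi=p_t(\lambda_n)\left(\frac{a\mathbf 1_v-\mathbf 1_U}{p_t(0)}+\lambda_n\frac{b\mathbf 1_{v'}-\mathbf 1_{U'}}{p_t(-1/(n-1))}\right).$$
This vector has average zero. Since $p_t(0)=\alpha$, we have $\|f+\xi\|_\infty\le C$ for a constant $C$. Also,
$$W_t(f+\xi)=p_t(\lambda_n)(a\mathbf 1_v+\lambda_nb\mathbf 1_{v'}).$$
So for large $n$ the profile $s=(f+\xi)/C$ has average at least $\lambda^2/(2C)$, while everybody except $v$ and $v'$ answers $0$.

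An algorithm with error $\epsilon_0<\lambda^2/(4C)$ must distinguish this profile from the zero profile. When run on the zero profile, it must therefore query $v$ or $v'$ with probability at least $1/3$. For uniformly random $v$ and $v'$, this probability is at most $r/\min(a,b)$, where $r$ is the number of samples. Hence $r=\Omega(n)$. ∎

### 5.2 Even Rounds

Let $t$ be even and $\tau<\tau_t$. Choose a zero $\lambda$ attaining the maximum in Equation 6. Choose $u>0$ with $\sigma_\lambda(u)=1-\gamma$, and put $\theta=e^{2u}$.

We first build a network in which a large average innate opinion leaves only a faint trace in the answers.

**Lemma 12** *For every $L\ge2$ there are a power of two $T=\Theta(\theta^L)$, a connected graph $\Gamma$ on $\Theta(T)$ nodes, and a real vector $f$ with the following properties.*

*(i) The graph has layers $U_0,\dots,U_{L+2t+1}$, with edges only between consecutive layers. From $U_L$ onward, each layer has $T$ nodes and consecutive layers are completely joined.*

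*(ii) We have $\|f\|_\infty\le1/2$, and the average of $f$ is at least a positive constant.*

*(iii) The vector $g=p_t(P)f$ is constant on each layer, vanishes outside $U_{L+1},\dots,U_{L+2t}$, and has $\|g\|_\infty=O(T^{-\gamma/2})$.*

*Property (iii) persists if $\Gamma$ is attached to a larger graph at its last layer and $f$ is extended by zero.*

Proof. *The graph.* Put $m_k=\lceil\theta^k\rceil$. For $1\le k\le L$, let $h_k$ be the least power of two that is at least $\min(k,L+1-k)^2$. Then $h_1=h_L=1$ and $\sum_k1/h_k<4$. For $1\le k<L$,
$$m_kh_kh_{k+1}\le8\theta^k(L+1-k)^4\le C_0\theta^L$$
with a constant $C_0$. Let $H$ be a positive integer constant, fixed below. Let $T$ be the least power of two that is at least $HC_0\theta^L$.

Set $|U_0|=HT$ and $|U_k|=T/h_k$ for $1\le k\le L$. For $0\le k<L$, join $U_k$ to $U_{k+1}$ by a biregular bipartite graph with $e_k=HTm_k$ edges. This is possible because both layer sizes divide $e_k$ and $e_k\le|U_k||U_{k+1}|$. Explicitly, give successive nodes of $U_k$ successive cyclic intervals of length $e_k/|U_k|$ in $U_{k+1}$.

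Add the remaining layers as in (i), so that $e_k=T^2$ for $k\ge L$. The graph is connected, and at most $(2t+5)T$ nodes lie outside $U_0$.

*The vector.* Put $x_k=e_{k-1}/e_k$. Define $F_0=1$, $F_1=\lambda$, and
$$F_{k+1}=\lambda(1+x_k)F_k-x_kF_{k-1}\qquad(1\le k<L+t).$$
Set $F_k=0$ for $k>L+t$, and let $F$ take the value $F_k$ on $U_k$. The recurrence says that $(P-\lambda I)F$ vanishes outside $U_{L+t}\cup U_{L+t+1}$.

For $k<L$ we have $x_k=\theta^{-1}+O(\theta^{-k})$. So the transfer matrix of the recurrence is within $O(\theta^{-k})$ of a fixed matrix with trace $\lambda(1+\theta^{-1})$ and determinant $\theta^{-1}$. By (5), this matrix has the distinct eigenvalues $e^{-u\pm((1-\gamma)u+\mathrm i\phi)}$. The larger modulus is $\theta^{-\gamma/2}$.

In the corresponding eigenbasis, step $k$ has norm at most $\theta^{-\gamma/2}(1+O(\theta^{-k}))$. The product of the correction factors is bounded. In each of the last $t$ steps we have $x_k\le1$, so $\max(|F_{k-1}|,|F_k|)$ grows by a factor of at most $3$. Consequently
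$$|F_k|\le C_1\theta^{-\gamma k/2}$$
for all $k$, where $C_1\ge1$ does not depend on $L$ or $H$.

Now fix $H=\lceil2C_1(2t+5)\rceil$ and put $f=\mathrm{Re}\,F/(2C_1)$. The sum of $\mathrm{Re}\,F$ is at least $HT/2$, and $\Gamma$ has at most $2HT$ nodes. This proves (ii).

Finally, write $p_t(x)=\tilde p(x)(x-\lambda)$ with $\deg\tilde p=t-1$. The vector $(P-\lambda I)F$ is constant on layers and has entries $O(\theta^{-\gamma L/2})$. Applying $\tilde p(P)$ preserves both properties and spreads the support by at most $t-1$ layers. Taking real parts proves (iii). The support never reaches the last layer, so attachments there have no effect. ∎

An exact query could detect this trace immediately. We therefore hide it under noise that does not change the average.

**Theorem 13** *Let $t$ be even and $\tau<\tau_t$. There are $d_0$ and $\epsilon_0>0$ such that the following holds for $d_0\le d\le n$ and $0<\epsilon\le\epsilon_0$. The number of samples needed for error $\epsilon$, on the worst $n$-node network of average degree at most $d$, is*
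$$\Theta\big(\min\{n,\ d^\gamma/\epsilon^2\}\big).$$
*The lower bound holds on a connected network of maximum degree at most $d$.*

Proof. Reading all $n$ answers suffices by Theorem 1. Theorem 10 and $\rho\le d$ give the other upper bound. We prove the lower bound.

*The network.* Take the largest $L$ for which $\Gamma$ has at most $d/256$ nodes. Then $T=\Theta(d)$. Use $J=\lfloor n/|\Gamma|\rfloor\ge256$ copies of $\Gamma$, so that $JT=\Theta(n)$. Form a path through the leftover nodes and one node from the last layer of each copy. The resulting network is connected and has maximum degree at most $d$.

Call $U_{L+1},\dots,U_{L+2t}$ the *active layers* of a copy. Every node is adjacent to all or none of an active layer. So a zero-sum vector $\xi$ supported on an active layer satisfies $P\xi=0$ and $W_t\xi=\alpha\xi$.

*Two distributions on innate opinions.* Let $\bar f=\frac Jn\sum_{i\in\Gamma}f_i$, which is at least a positive constant. Put
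$$a=\frac\alpha4,\qquad\omega=\|g\|_\infty,\qquad\nu=\max\Big\{\frac{4\epsilon}{\bar f},\frac8{\sqrt J}\Big\},\qquad\eta=\frac{4\epsilon}{\bar f\nu}\le1.$$
Choose $d_0$ and $\epsilon_0$ so that $T\ge8$, $\omega\le a/4$ and $\nu\le1/2$.

For $|y|\le a/4$, fix a list of $T$ numbers with mean $y$ as follows. It has $\lfloor T(1+y/a)/2\rfloor$ entries equal to $a$, one adjusting entry in $[-a,a)$, and all other entries equal to $-a$.

Under hypothesis $\pm$, draw independent signs $X_1,\dots,X_J$ with mean $\pm\nu$. Let $g_k$ be the value of $g$ on $U_k$. On the active layer $U_k$ of copy $j$, let $z$ be an independent uniformly random ordering of the list with mean $\eta X_jg_k$. Let $z=0$ elsewhere. On copy $j$, set
$$s=\eta X_jf+\frac{z-\eta X_jg}{\alpha},$$
and set $s=0$ on the leftover nodes. The second term has sum zero on each active layer and entries of size at most $5/16$. Therefore
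$$s\in[-1,1]^n,\qquad Y(t)=z,\qquad\bar s=\eta\bar f\cdot\frac1J\sum_jX_j.$$

By Chebyshev's inequality, the mean of the signs is within $\nu/2$ of $\pm\nu$ with probability at least $15/16$. In that event $\pm\bar s\ge2\epsilon$. So the sign of the output of an algorithm with error $\epsilon$ identifies the hypothesis with probability at least $5/8$. By Pinsker's inequality, the two laws of its transcript have Kullback–Leibler divergence at least $1/8$.

*The information in one observation.* Suppose the algorithm makes at most $r$ queries, without repetitions. Reveal $X_j$ to it as soon as it has made $T/8$ queries in copy $j$. This can only increase the divergence. We condition on the algorithm's coins and use the chain rule.

Consider an observation in copy $j$, either an answer or a revealed sign. Let $w_\pm$ be the conditional probability of $X_j=1$ given the past, under hypothesis $\pm$. If the past determines $X_j$, the observation contributes nothing.

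Otherwise, let $\mathsf P_x$ be the law of the observation given the past and $X_j=x$. This law does not depend on the hypothesis. The likelihood of the past factors over the copies, so the odds of $w_+$ and $w_-$ have ratio
$$\Big(\frac{1+\nu}{1-\nu}\Big)^2\le1+16\nu.$$
It follows that $0\le w_+-w_-\le16\nu\,w_-(1-w_-)$.

Under hypothesis $\pm$, the observation has law $w_\pm\mathsf P_1+(1-w_\pm)\mathsf P_{-1}$. The second of these laws is pointwise at least $w_-(1-w_-)(\mathsf P_1+\mathsf P_{-1})$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we find that the observation contributes at most $64\nu^2\Delta$, where
$$\Delta=\sum_v\frac{(\mathsf P_1(v)-\mathsf P_{-1}(v))^2}{\mathsf P_1(v)+\mathsf P_{-1}(v)}\le2.$$

*The total information.* There are at most $8r/T$ revealed signs, and together they contribute $O(r\nu^2/T)$. Queries outside the active layers contribute nothing.

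Consider a query in an active layer of a copy whose sign is still undetermined. The answer is a uniformly random remaining entry of a list from which fewer than $T/8$ entries have been removed. Hence:

- Each of the values $a$ and $-a$ has probability at least $1/4$ under both $\mathsf P_1$ and $\mathsf P_{-1}$.
- For each of these values, the two probabilities differ by $O(\eta\omega+1/T)$.
- All other values have total probability at most $2/T$ under either law.

So $\Delta=O(\eta^2\omega^2+1/T)$. Summing over all observations gives
$$\frac18\le O\Big(r\nu^2\Big(\eta^2\omega^2+\frac1T\Big)\Big)=O\Big(r\Big(\epsilon^2\omega^2+\frac{\epsilon^2}T+\frac1{JT}\Big)\Big)=O\Big(r\Big(\frac{\epsilon^2}{d^\gamma}+\frac1n\Big)\Big).$$
This is the required lower bound on $r$. ∎

**Remark 14** *Take a homogeneous crowd with $\alpha=0.1$ and a small fixed error. A sample of constant size suffices at round $0$ and at each round from $28$ onward. In the worst case, every odd round up to $27$ needs $\Omega(n)$ samples, and every even round from $2$ to $26$ needs $\Theta(n^{\gamma(0.1,t)})$. Numerical evaluation of Equation 6 gives $\gamma(0.1,2)\approx0.51$.*

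## 6. CONCLUSIONS

We have shown that debiasing a crowd during its conversation can be much harder than debiasing it at the beginning or the end. On undirected networks, even rounds always preserve the innate opinions, while early odd rounds can erase their average. For homogeneous crowds we located the threshold for polling at constant cost. Below that threshold, we determined the worst-case cost at even rounds up to constants depending on $\alpha$ and $t$.

Two cases remain open. We have not determined the cost at an even round exactly on the threshold $\tau=\tau_t$. For unequal parameters $\alpha_i\ge\alpha$ at an even round with $\tau<\tau_t$, our results place the worst-case exponent between $\gamma(\alpha,t)$ and $1-\alpha^4/64$. We do not know whether a homogeneous crowd is the hardest one.
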